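\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,booktabs,float}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,stmaryrd}
\usepackage{algorithm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\sK}{\mathscr{K}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\sT}{\mathscr{T}}
\newcommand{\SM}{\mathscr{S}_{\mathscr{M}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wn}[1]{\llbracket #1\rrbracket}
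\allowdisplaybreaks

\begin{document}

\title{\bfseries Limits of step size growth in a projection algorithm with momentum for variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The projection algorithm with momentum of Kumar, Soe and Vetrivel multiplies its step size by $1+\gamma_k$ whenever a local Lipschitz test with constant $\sigma$ is passed, and $(\gamma_k)$ is assumed to be summable. We study how far this assumption can be relaxed. For Lipschitz quasimonotone problems it cannot be relaxed at all. For every nonsummable $(\gamma_k)$, we construct a planar problem that meets the other hypotheses of their theorem and whose iterates tend to infinity. For solvable Lipschitz monotone problems, summability is not needed. Weak convergence holds whenever $\limsup k\gamma_k$ is below a positive constant, which tends to $1/2$ as $\sigma\to0$ for each fixed momentum parameter. For smooth convex minimization, the constant tends to $1$. Examples in an infinite-dimensional Hilbert space show that $1/2$ and $1$ cannot be exceeded for any admissible choice of the parameters.
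\end{abstract}

\noindent{\bf Mathematics Subject Classification (MSC 2020):} 47J20, 47H05, 49J40, 65K15.

\section{Introduction}
Consider a real Hilbert space $\sH$, a nonempty closed convex set $\sC\subset\sH$ and an operator $\sA:\sH\to\sH$. The associated variational inequality problem (VIP) asks for $p^*\in\sC$ with
\begin{equation}\label{vip}
\ip{\sA p^*}{p-p^*}\ge0\quad\forall p\in\sC.
\end{equation}
For monotone Lipschitz operators, the forward-reflected-backward method of Malitsky and Tam \cite{MT},
\begin{equation}\label{frb}
v_{k+1}=\sP_\sC\big(v_k-\lambda_k\sA v_k-\lambda_{k-1}(\sA v_k-\sA v_{k-1})\big),
\end{equation}
solves (\ref{vip}) with one projection and one new operator value per iteration.

Step sizes computed from local Lipschitz estimates should be able to recover after they have been reduced. In their work on quasimonotone problems, Liu and Yang \cite{LY} allowed a summable sequence of increases, and Izuchukwu et al.\ \cite{ISY} combined such a rule with (\ref{frb}). Multiplicative rules with a summable growth sequence appear in Hoai \cite{Hoai} and Shehu \cite{Shehu}. Kumar, Soe and Vetrivel \cite{KSV} used a rule of this type in the following version of (\ref{frb}) with momentum (see also \cite{YAS} for momentum variants).

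\begin{algorithm}[H]
\caption{Projection algorithm with momentum \cite[Algorithm 2]{KSV}}\label{alg}
\textbf{Initialization}: Take $\theta\ge0$, $\sigma>0$, $\lambda_0=\lambda_1>0$, numbers $\gamma_k\ge0$ and points $v_0,v_1,u_1\in\sH$. For $k\ge1$:

\textbf{Step 1}: Compute
\[
w_k=\frac{v_k+\theta u_k}{1+\theta},\quad
v_{k+1}=\sP_\sC\big(w_k-\lambda_k\sA v_k-\lambda_{k-1}(\sA v_k-\sA v_{k-1})\big),\quad
u_{k+1}=\frac{v_{k+1}+\theta u_k}{1+\theta}.
\]
\textbf{Step 2}: Set
\[
\lambda_{k+1}=\begin{cases}\sigma\dfrac{\nm{v_{k+1}-v_k}}{\nm{\sA v_{k+1}-\sA v_k}},&\text{if }\lambda_k\nm{\sA v_{k+1}-\sA v_k}>\sigma\nm{v_{k+1}-v_k},\\[2mm]
(1+\gamma_k)\lambda_k,&\text{otherwise.}\end{cases}
\]
\end{algorithm}

The weak convergence theorem \cite[Theorem 3.7]{KSV} concerns nonvanishing quasimonotone operators, and it requires $\sigma<\frac1{3(1+\theta)}$ and $\sum\gamma_k<\infty$. Under the last condition, a late reduction of the step size is essentially permanent. Other iterations do not have this drawback. For monotone problems in finite dimensions, geometric growth is allowed in the adaptive golden ratio algorithms of Malitsky \cite{Mal} and Soe et al.\ \cite{STV}, and in the method of Ou et al.\ \cite{OTL}, which rescales the reflection term of (\ref{frb}). Their analyses do not cover Algorithm \ref{alg}, where $\sA v_k-\sA v_{k-1}$ is multiplied by a step size chosen before this difference was known. The closest negative result that we know of is due to Malitsky and Mishchenko \cite{MM}, who showed that adaptive gradient descent can diverge when its growth restriction is removed altogether. That example does not say which rates of growth are safe.

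We address this question for Algorithm \ref{alg}, for all $\theta\ge0$ and $0<\sigma<\frac1{2(1+\theta)}$. The table summarizes the results for Lipschitz problems with a Minty solution.
\begin{center}
\begin{tabular}{lll}
\toprule
Operator & Weak convergence if & An example with $\nm{v_k}\to\infty$ exists if\\
\midrule
quasimonotone, as in (Q) below & $\sum\gamma_k<\infty$ & $\sum\gamma_k=\infty$\\
monotone & $\limsup k\gamma_k<c_1(\theta,\sigma)$ & $\gamma_k=c/(k+1)$, $c>1/2$\\
gradient of a convex function & $\limsup k\gamma_k<c_2(\theta,\sigma)$ & $\gamma_k=c/(k+1)$, $c>1$\\
\bottomrule
\end{tabular}
\end{center}
The constants $c_1,c_2$ are positive, and $c_1=\frac12-O(\sigma)$ and $c_2=1-O(\sigma)$ for fixed $\theta$. The first example is planar, and the other two are infinite-dimensional. Thus the first row is an exact characterization, while the other two are sharp in the limit $\sigma\to0$. To our knowledge, the three examples and the two results for nonsummable growth are new even for $\theta=0$.

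Section \ref{sec2} collects the tools. Section \ref{sec3} proves the convergence results, Section \ref{sec4} constructs the examples, and Section \ref{sec5} states what remains open.

\section{Preliminaries}\label{sec2}
We write $\rightharpoonup$ for weak convergence, $\sP_\sC$ for the metric projection and $N_\sC$ for the normal cone. Thus $v=\sP_\sC x$ if and only if $x-v\in N_\sC(v)$.

\begin{definition}
The operator $\sA$ is called
\begin{enumerate}[(i)]
\item monotone if $\ip{\sA p-\sA q}{p-q}\ge0$ for all $p,q\in\sH$;
\item pseudomonotone if $\ip{\sA q}{p-q}\ge0$ implies $\ip{\sA p}{p-q}\ge0$ for all $p,q\in\sH$;
\item quasimonotone if $\ip{\sA q}{p-q}>0$ implies $\ip{\sA p}{p-q}\ge0$ for all $p,q\in\sH$.
\end{enumerate}
\end{definition}
\noindent Each property implies the next. The set of Minty solutions is
\[\SM=\{p^*\in\sC:\ip{\sA p}{p-p^*}\ge0\ \ \forall p\in\sC\}.\]
If $\sA$ is continuous, these points solve (\ref{vip}). If $\sA$ is also monotone, they are all the solutions, and $\sA+N_\sC$ is maximally monotone \cite{BC}.

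\begin{lemma}[Opial, see {\cite[Lemma 2.39]{BC}}]\label{opial}
Let $\emptyset\ne\mathscr M\subset\sH$. If $\lim\nm{v_k-p}$ exists for each $p\in\mathscr M$ and all weak cluster points of $(v_k)$ lie in $\mathscr M$, then $(v_k)$ converges weakly to a point of $\mathscr M$.
\end{lemma}

\begin{lemma}[Kobayashi \cite{Kob}, see also \cite{PS}]\label{kob}
Let $\sT$ be maximally monotone, $t\in\sT y_1$, $\tau_k>0$ and $y_{k+1}=(I+\tau_k\sT)^{-1}y_k$. Let $\zeta$ solve $-\zeta'\in\sT\zeta$ with $\zeta(0)=y_1$. Then
\[
\nm{y_{k+1}-y_k}\le\tau_k\nm t,\qquad \Big\lVert y_n-\zeta\Big(\sum_{k<n}\tau_k\Big)\Big\rVert\le\nm t\Big(\sum_{k<n}\tau_k^2\Big)^{1/2}.
\]
\end{lemma}

\section{Main results}\label{sec3}
In the rest of the paper, $\theta\ge0$ and $0<s:=(1+\theta)\sigma<\frac12$. In this section, $\sA$ is $L$-Lipschitz on $\sH$ and $\SM\ne\emptyset$. We distinguish three classes of problems.
\begin{enumerate}
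\item[(Q)] $\sA$ is quasimonotone, $\sA x\ne0$ on $\sC$, and $\nm{\sA x}\le\liminf\nm{\sA x_k}$ whenever $\sC\ni x_k\rightharpoonup x$.
\item[(M)] $\sA$ is monotone.
\item[(G)] $\sA=\nabla G$ for a convex function $G:\sH\to\RR$.
\end{enumerate}

\begin{remark}
\begin{enumerate}[(i)]
\item Class (Q) is the setting of \cite{KSV}, with two adjustments. The semicontinuity condition is printed there without $\sA$, but is used in the form above. We also impose Lipschitz continuity and quasimonotonicity on $\sH$ rather than on $\sC$, since the proofs evaluate $\sA$ outside $\sC$. Our counterexamples satisfy both versions of the hypotheses.
\item We do not use \cite[Lemma 3.2]{KSV}, which states that $(\lambda_k)$ is eventually nondecreasing, because it can fail. Take $\sC=\RR$, $\sA x=x$, $\theta=0$, $\lambda_1=\sigma$, $v_0=v_1=1$ and all $\gamma_k>0$. If the step size were reduced only finitely often, then $\lambda_k>\sigma$ for large $k$. This forces $v_{k+1}=v_k$, and hence $v_k=0$, for large $k$. Solving $v_{k+1}=(1-\lambda_k-\lambda_{k-1})v_k+\lambda_{k-1}v_{k-1}$ backwards gives $v_0=0$, a contradiction.
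\end{enumerate}
\end{remark}

We use the notation
\[
\alpha=\frac1{1+\theta},\qquad\beta=\frac\theta{1+\theta},\qquad\kappa=1+\theta\beta,\qquad\Gamma_k=\prod_{i=1}^{k-1}(1+\gamma_i).
\]
A \emph{trajectory} is a family of sequences $(v_k,u_k,e_k,g_k)$ such that
\begin{equation}\label{traj}
v_{k+1}-\alpha v_k-\beta u_k+g_{k+1}=e_{k+1}-e_k,\qquad u_{k+1}=\alpha v_{k+1}+\beta u_k.
\end{equation}
Differences of trajectories are trajectories, and so is $(p,p,0,0)$. Step 1 with arbitrary positive step sizes produces a trajectory with
\[
e_k=\lambda_{k-1}(\sA v_k-\sA v_{k-1})\quad(k\ge1),\qquad g_k\in\lambda_{k-1}(\sA+N_\sC)v_k\quad(k\ge2).
\]
In particular, $\ip{g_k}{v_k-p}\ge0$ for $p\in\SM$. For any trajectory, put
\begin{gather*}
\delta_k=v_k-v_{k-1},\qquad h_k=v_k-u_k,\qquad b_k=v_k-u_{k-1},\qquad\eps_k=(1+\theta)e_k,\\
\nu_k=(\nm{\delta_k}^2+\beta\nm{b_k}^2)^{1/2},\qquad z_k=\nu_k+\nm{\eps_k}+\nm{\eps_{k-1}}.
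\end{gather*}
Then $b_{k+1}=h_k+\delta_{k+1}$, $h_{k+1}=\beta b_{k+1}$ and
\begin{equation}\label{ident}
v_{k+1}-\alpha v_k-\beta u_k=\delta_{k+1}+\beta h_k=\alpha\delta_{k+1}+\beta b_{k+1}=\kappa\delta_{k+1}-\theta(h_{k+1}-h_k).
\end{equation}
Since $\nm{\alpha\delta_k+\beta b_k}\le\nu_k$, we have $\nm{g_k}\le z_k$ and $\nm{h_k}+\nm{e_k}\le z_k$ for $k\ge2$.

Given $j<n$ and weights $W_j\ge\dots\ge W_n>0$, write $\wn x=(\sum_{k=j+1}^nW_k^2\nm{x_k}^2)^{1/2}$. The delayed sequence $x^-_k=x_{k-1}$ satisfies $\wn{x^-}\le\wn x+W_j\nm{x_j}$. Hence $\wn b\le\beta\wn b+W_j\nm{h_j}+\wn\delta$, which gives
\begin{equation}\label{filter}
\wn h\le\theta\big(\wn\delta+W_j\nm{h_j}\big),\qquad\wn\nu\le(1+\theta)\big(\wn\delta+W_j\nm{h_j}\big).
\end{equation}

\begin{lemma}\label{steps}
In Algorithm \ref{alg}, let $\ell=\min\{\lambda_1,\sigma/L\}$ and $r_k=\max\{1,\lambda_{k-1}/\lambda_k\}$. Then, for $k\ge2$,
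\[
\ell\le\lambda_k\le\lambda_1\Gamma_k,\qquad\nm{\eps_k}\le sr_k\nm{\delta_k},\qquad\prod_{i=2}^kr_i\le\lambda_1\Gamma_k/\ell.
\]
\end{lemma}
\begin{proof}
If $\lambda_k$ comes from the first case of Step 2, then $\sigma/L\le\lambda_k<\lambda_{k-1}$ and $\nm{e_k}=\sigma r_k\nm{\delta_k}$. Otherwise, $r_k=1$ and $\nm{e_k}\le\sigma\nm{\delta_k}$. In both cases $r_k\lambda_k\le(1+\gamma_{k-1})\lambda_{k-1}$, and the claims follow.
\end{proof}

The next lemma rearranges the energy estimates of \cite{MT,KSV} so that the energy is nonnegative. This is what allows decreasing weights.

\begin{lemma}\label{energy}
For a trajectory, let $P_k=\nm{v_k-\eps_k}^2+\theta(1+\theta)\nm{u_k}^2$. Then
\begin{equation}\label{en1}
P_{k+1}+\nm{\delta_{k+1}+\eps_k}^2+2(1+\theta)\ip{g_{k+1}}{v_{k+1}}\le P_k+\nm{\eps_{k+1}}^2.
\end{equation}
If $\ip{g_k}{v_k}\ge0$ for $j<k\le n$, then
\begin{equation}\label{en2}
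\max\{\wn\delta,W_n\nm{v_n}\}\le2\wn\eps+W_j\big(\sqrt{P_j}+\nm{\eps_j}\big).
\end{equation}
If, in addition, $\nm{\eps_k}\le s'\nm{\delta_k}$ for these $k$, where $s'<\frac12$, then there is $C_0=C_0(\theta,s')\ge1$ with
\begin{equation}\label{en3}
\nm{v_n}+\Big(\sum_{k=j+1}^nz_k^2\Big)^{1/2}\le C_0\big(\nm{v_j}+\nm{u_j}+\nm{\eps_j}\big).
\end{equation}
\end{lemma}
\begin{proof}
By convexity, $(1+\theta)(\nm{u_{k+1}}^2-\nm{u_k}^2)\le\nm{v_{k+1}}^2-\nm{u_k}^2\le2\ip{b_{k+1}}{v_{k+1}}$. Together with (\ref{traj}) and (\ref{ident}), this yields
\begin{align*}
2\ip{\eps_{k+1}-\eps_k-(1+\theta)g_{k+1}}{v_{k+1}}&=2\ip{\delta_{k+1}+\theta b_{k+1}}{v_{k+1}}\\
&\ge\nm{v_{k+1}}^2-\nm{v_k}^2+\nm{\delta_{k+1}}^2+\theta(1+\theta)(\nm{u_{k+1}}^2-\nm{u_k}^2).
\end{align*}
Completing the squares gives (\ref{en1}). Multiply (\ref{en1}) by $W_{k+1}^2$ and sum to get
\[W_n^2P_n+\wn{\delta+\eps^-}^2\le W_j^2P_j+\wn\eps^2.\]
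The triangle inequality gives (\ref{en2}). For (\ref{en3}), take unit weights, absorb $2\wn\eps\le2s'\wn\delta$ and use (\ref{filter}).
\end{proof}

\begin{lemma}\label{conv}
Assume (Q) or (M). If Algorithm \ref{alg} gives $\sum z_k^2<\infty$, then $(v_k)$, $(u_k)$ and $(w_k)$ converge weakly to the same point of $\SM$.
\end{lemma}
\begin{proof}
Let $p\in\SM$ and apply (\ref{en1}) to $(v_k-p,u_k-p,e_k,g_k)$. As $\sum\nm{\eps_k}^2<\infty$, the energy $P_k$ converges. Since $\eps_k,h_k\to0$, so does $\nm{v_k-p}$. Moreover, $t_k:=g_k/\lambda_{k-1}\to0$, and for each $x\in\sC$,
\[\ip{\sA v_k}{x-v_k}\ge\ip{t_k}{x-v_k}\to0.\]
Suppose that $v_k\rightharpoonup\bar p\in\sC$ along a subsequence. Under (M), it follows at once that $\ip{\sA x}{x-\bar p}\ge0$. Under (Q), we argue as in \cite{LY,ISY}. Along the subsequence, $\liminf\nm{\sA v_k}\ge\nm{\sA\bar p}>0$, so
\[x_k:=x+\big(|\ip{t_k}{x-v_k}|+1/k\big)\sA v_k/\nm{\sA v_k}^2\to x.\]
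Since $\ip{\sA v_k}{x_k-v_k}>0$, we have $\ip{\sA x_k}{x_k-v_k}\ge0$, and again $\ip{\sA x}{x-\bar p}\ge0$. Thus $\bar p\in\SM$. Lemma \ref{opial} and $h_k\to0$ finish the proof.
\end{proof}

The last lemma will show that an implicit version of Step 1 does not speed up when its step size is reduced.

\begin{lemma}\label{speed}
Let $\delta,\delta',b\in\sH$, $b'=\beta b+\delta'$, $r>0$ and $\beta r<1$. If $\ip{\alpha\delta'+\beta b'-r(\alpha\delta+\beta b)}{\delta'}\le0$, then
\[
\nm{\delta'}^2+\beta\nm{b'}^2\le\max\Big\{1,\frac{\alpha r^2}{1-\beta r}\Big\}\big(\nm\delta^2+\beta\nm b^2\big).
\]
\end{lemma}
\begin{proof}
The hypothesis says that $\ip{r\alpha\delta+\beta(r-\beta)b}{\delta'}-\nm{\delta'}^2\ge0$. Adding $2\mu$ times this quantity, where $\mu=1/(1-\beta r)$, we obtain
\begin{align*}
\nm{\delta'}^2+\beta\nm{b'}^2&\le\beta^3\nm b^2+\mu\alpha\big(2r\ip\delta{\delta'}-\nm{\delta'}^2\big)+\mu\beta r(1+\beta)\big(2\alpha\ip b{\delta'}-\nm{\delta'}^2\big)\\
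&\le\mu\alpha r^2\nm\delta^2+\big(\beta^2+\mu\alpha r(1-\beta^2)\big)\beta\nm b^2.
\end{align*}
If $r\le1$, then $\mu\alpha\le1$. If $r>1$, then $1\le\mu\alpha r\le\mu\alpha r^2$. The claim follows in both cases.
\end{proof}

\begin{theorem}\label{thmQ}
Fix $\theta$, $\sigma$ with $0<s<\frac12$, $\lambda_1>0$ and a nonnegative sequence $(\gamma_k)$. Algorithm \ref{alg} converges weakly to a point of $\SM$, for all starting points and all Lipschitz problems of class (Q) with $\SM\neq\emptyset$, if and only if $\sum\gamma_k<\infty$.
\end{theorem}
\begin{proof}
If $\sum\gamma_k<\infty$, then $r_k\to1$ by Lemma \ref{steps}. Hence (\ref{en3}) applies to $(v_k-p,u_k-p,e_k,g_k)$ for $p\in\SM$ and large $j$, and Lemma \ref{conv} gives convergence. The converse is Theorem \ref{exQ} below.
\end{proof}

We turn to nonsummable growth. Call $(a,\rho)$ \emph{admissible} if $a\ge1$, $\rho>1$ and
\[\chi:=2s\rho+6(2+\theta)s\rho^{1-a}<1.\]
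Such pairs exist, as one sees by taking $\rho$ close to $1$ and then $a$ large. With $\Theta=1+(2+\theta)\chi/(1-\chi)$, define
\[
c_1(\theta,\sigma)=\sup\frac{\Theta^{-2}}{2a},\qquad c_2(\theta,\sigma)=\sup\frac{1+\Theta^{-2}}{2a},
\]
where the suprema are over admissible pairs. Both constants are positive. The pair $(1,2)$ has $\chi=(16+6\theta)s$, so $c_1=\frac12-O(\sigma)$ and $c_2=1-O(\sigma)$ as $\sigma\to0$ with $\theta$ fixed.

\begin{theorem}\label{thmM}
Let $0<s<\frac12$, let $\sA$ be Lipschitz and let $\SM\ne\emptyset$. Assume either
\begin{enumerate}[(i)]
\item (M) and $\limsup k\gamma_k<c_1(\theta,\sigma)$, or
\item (G) and $\limsup k\gamma_k<c_2(\theta,\sigma)$.
\end{enumerate}
Then the sequences $(v_k)$, $(u_k)$ and $(w_k)$ of Algorithm \ref{alg} converge weakly to the same solution of (\ref{vip}).
\end{theorem}
\begin{proof}
Choose an admissible pair, $c>\limsup k\gamma_k$ and $\Theta_1>\Theta$ such that $\tau>0$, where
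\[\tau=\Theta_1^{-2}-2ac\ \text{ in case (i)},\qquad\tau=1+\Theta_1^{-2}-2ac\ \text{ in case (ii)}.\]
Below, the indices $j<n$ are large, and $C$ denotes constants independent of them. Put $Z_n=1+\sum_{k=2}^nz_k^2$ and fix $p\in\SM$. The main task is to prove
\begin{equation}\label{goal}
z_n^2\le Cn^{-\tau}Z_n.
\end{equation}

\emph{Part 1: discounting the reductions.} Take $W_k=\prod_{i=2}^kr_i^{-a}$. Since $\Gamma_n\le Cn^c$, Lemma \ref{steps} gives $C^{-1}n^{-ac}\le W_n\le1$. We have $v_k=\sP_\sC(v_k-\lambda_k\sA v_k+\lambda_kg_k/\lambda_{k-1})$. Nonexpansiveness of $\sP_\sC$ therefore gives, once $\gamma_{k-1}\le1$,
\[\nm{\delta_{k+1}}\le\nm{\beta h_k+e_k+\lambda_kg_k/\lambda_{k-1}}\le3z_k.\]
If $r_k\le\rho$, then $\nm{\eps_k}\le s\rho\nm{\delta_k}$. If $r_k>\rho$, then $W_k\nm{\eps_k}\le sr_k^{1-a}W_{k-1}\nm{\delta_k}\le3s\rho^{1-a}W_{k-1}z_{k-1}$. Hence
\begin{equation}\label{epsb}
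\wn\eps\le s\rho\wn\delta+3s\rho^{1-a}\big(\wn z+W_jz_j\big).
\end{equation}
Suppose that a number $X\ge0$ satisfies
\begin{equation}\label{pair}
\wn\delta\le X+2\wn\eps+CW_jz_j,\qquad\wn z\le X+(4+2\theta)\wn\eps+CW_jz_j.
\end{equation}
Substituting in (\ref{epsb}) gives $(1-\chi)\wn\eps\le\frac\chi2X+CW_jz_j$. Thus (\ref{pair}) implies
\begin{equation}\label{closed}
\wn z\le\Theta X+CW_jz_j.
\end{equation}

\emph{Part 2: comparison with an implicit method.} Let $\sT=\sA+N_\sC$. Define a trajectory for $k\ge j$ by $\hat v_j=v_j$, $\hat u_j=u_j$, $\hat e_k=0$ and
\[\hat v_{k+1}=(I+\lambda_k\sT)^{-1}(\alpha\hat v_k+\beta\hat u_k).\]
Then $\hat g_k=-(\alpha\hat\delta_k+\beta\hat b_k)\in\lambda_{k-1}\sT\hat v_k$ for $k>j$. This also holds for $k=j$ if we put $\hat b_j=b_j$ and $\hat\delta_j=\delta_j-\eps_j+\eps_{j-1}$, because then $\hat g_j=g_j$. With this convention, $\hat\nu_j\le z_j$.

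By monotonicity of $\sT$, Lemma \ref{speed} applies with $r=\lambda_k/\lambda_{k-1}\le1+\gamma_{k-1}$. It gives $\hat\nu_{k+1}\le(1+C/k)\hat\nu_k$. We can therefore fix $\iota\in(0,\frac12)$ such that
\[\Theta\wn{\hat\nu}\le\Theta_1\sqrt{n-j}\,W_jz_j\qquad\text{whenever }(1-\iota)n\le j<n.\]
Again by monotonicity, (\ref{en2}) applies to the difference of the two trajectories. Together with (\ref{filter}), it gives
\[\wn{\delta-\hat\delta}\le2\wn\eps+2W_jz_j,\qquad\wn\nu\le\wn{\hat\nu}+(1+\theta)\wn{\delta-\hat\delta}.\]
So (\ref{pair}) holds with $X=\wn{\hat\nu}$. By (\ref{closed}),
\begin{equation}\label{fwd}
S_j:=\sum_{k=j+1}^nW_k^2z_k^2\le\big(\Theta_1\sqrt{n-j}+C\big)^2W_j^2z_j^2\qquad\text{for }(1-\iota)n\le j<n.
\end{equation}

\emph{Part 3: a bound on the last term.} We iterate (\ref{fwd}) backwards, as in the self-improvement of Muckenhoupt weights \cite{Muck}. It says that $S_{j-1}\ge\big(1+(\Theta_1\sqrt{n-j}+C)^{-2}\big)S_j$. Since $\log(1+(\Theta_1\sqrt i+C)^{-2})=\Theta_1^{-2}/i+O(i^{-3/2})$, we obtain
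\begin{equation}\label{back}
W_n^2z_n^2=S_{n-1}\le Cn^{-1/\Theta_1^2}S_j\qquad\text{for }j\le n/3.
\end{equation}
As $S_j\le Z_n$ and $W_n^{-2}\le Cn^{2ac}$, this proves (\ref{goal}) in case (i).

\emph{Part 4: the gain for gradients.} In case (ii), let $\Psi_k=\lambda_{k-1}(G(v_k)-G(p))+\frac\beta2\nm{b_k}^2\ge0$. We have $\ip{g_k}{v_k-p}\ge\lambda_{k-1}(G(v_k)-G(p))$. Summing (\ref{en1}) for $(v_k-p,u_k-p,e_k,g_k)$ therefore gives
\[\sum_{k=3}^n(\Psi_k+z_k^2)\le CZ_n.\]
Choose $j\in[n/4,n/3]$ with $\Psi_j+z_j^2\le CZ_n/n$. Next, $\lambda_k(G(v_{k+1})-G(v_k))\le\ip{g_{k+1}}{\delta_{k+1}}$, and
\[2\ip{b_{k+1}}{\delta_{k+1}}=2\ip{b_{k+1}}{b_{k+1}-\beta b_k}\ge\nm{b_{k+1}}^2-\nm{b_k}^2.\]
By (\ref{traj}) and (\ref{ident}), it follows that
\[\Psi_{k+1}+\alpha\nm{\delta_{k+1}}^2\le(1+\gamma_{k-1})\Psi_k+\alpha\ip{\eps_{k+1}-\eps_k}{\delta_{k+1}}.\]
Multiply by $W_{k+1}^2$ and sum over $j\le k<n$, where $\gamma_{k-1}\le C/n$. This gives $\wn\delta^2\le CZ_n/n+(2\wn\eps+z_j)\wn\delta$, and hence $\wn\delta\le2\wn\eps+C\sqrt{Z_n/n}$. By (\ref{filter}), condition (\ref{pair}) holds with $X=C\sqrt{Z_n/n}$. Thus $S_j\le CZ_n/n$ by (\ref{closed}), and (\ref{back}) proves (\ref{goal}) in case (ii).

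\emph{Part 5: conclusion.} Let $\mathscr I=\{k:r_k>\rho\}$. By Lemma \ref{steps}, this set has $O(\log n)$ elements up to $n$, so $\sum_{k\in\mathscr I}k^{-\tau}<\infty$. Now use unit weights. Applying (\ref{goal}) at the indices in $\mathscr I$, we get
\[\wn\eps\le s\rho\wn\delta+o_j\sqrt{Z_n},\]
where $o_j$ does not depend on $n$ and tends to $0$ as $j\to\infty$. Since $2s\rho<1$, inequalities (\ref{en2}) and (\ref{filter}) for $(v_k-p,u_k-p,e_k,g_k)$ give
\[\sqrt{Z_n}\le\sqrt{Z_j}+\wn z\le C_j+Co_j\sqrt{Z_n},\]
with $C_j$ independent of $n$. Fixing $j$ with $Co_j<1$ shows that $(Z_n)$ is bounded. Lemma \ref{conv} completes the proof.
\end{proof}

\section{Counterexamples}\label{sec4}
In both constructions, the step size first grows for a long time while $\sA$ varies slowly. The iterate then meets a change of $\sA$ with slope of order one. Step 2 reduces $\lambda_k$, but the reflection term still carries $\lambda_{k-1}$ and throws the iterate away.

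We shall use the scalar recursion $v_{k+1}=w_k-f_k$, with $w_k$ and $u_k$ as in Step 1. With $Y_k=\kappa v_k-\theta h_k$, identity (\ref{ident}) gives
\begin{equation}\label{scalar}
-\delta_{k+1}=f_k+\beta h_k,\qquad h_{k+1}=\alpha\beta h_k-\beta f_k,\qquad Y_{k+1}=Y_k-f_k.
\end{equation}

\subsection{Quasimonotone problems}
\begin{theorem}\label{exQ}
Let $0<s<\frac12$, $\lambda_1>0$ and $\sum\gamma_k=\infty$. There is a bounded, Lipschitz, pseudomonotone and nowhere vanishing operator $\sA$ on $\RR^2$ such that, for $\sC=\RR\times\{0\}$, we have $\SM=\{0\}$ and $\nm{v_k}\to\infty$ for suitable starting points in $\sC$.
\end{theorem}
\begin{proof}
Let $\operatorname{sat}x=\max\{-1,\min\{1,x\}\}$ and $\sA(x,y)=\varphi(x)(\operatorname{sat}x,1)$, where $\varphi:\RR\to(0,2]$ is Lipschitz. This is a positive function times a monotone operator, so it is pseudomonotone. The other listed properties of $\sA$ and $\SM$ are immediate.

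Identify $\sC$ with $\RR$. We prescribe the values $\varphi_k=\varphi(v_k)$ in stages and interpolate at the end. Step 1 is the scalar recursion with $f_k=\lambda_ka_k+\lambda_{k-1}(a_k-a_{k-1})$, where $a_k=\varphi_k\operatorname{sat}v_k$. Put
\[\rho=\sigma/(2\kappa),\qquad\Lambda=\max\{\lambda_1,3\sigma\},\qquad F=4/\rho+2\Lambda,\qquad X_n=\max_{k<n}|v_k|.\]
Call $n$ a \emph{positive start} if $\varphi_0,\dots,\varphi_{n-1}\in(0,2]$ have been fixed, $\lambda_n$ is the same for all choices of $\varphi_n\in(0,1]$, and
\[
v_{n-1}\le-1,\quad\lambda_{n-1}\le\min\{\Lambda,\lambda_n\},\quad h_n\ge0,\quad\alpha\beta h_n\ge\beta F,\quad Y_n\ge\kappa(X_n+1)+(1+\theta)F.
\]
A negative start is defined by changing the signs of $v$, $h$ and $Y$. With $v_0=-1$, $\varphi_0=1$, $u_1=0$ and $v_1$ large, $n=1$ is a positive start.

Let $n$ be a positive start. For a large integer $m$, put
\[
\lambda_k=\lambda_n\frac{\Gamma_k}{\Gamma_n},\qquad\varphi_k=\frac{(1+\rho)^{k-m+1}}{\lambda_{m-1}}\quad(n\le k<m),\qquad\varphi_m=\varphi_{m-1}+1.
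\]
Since $\sum\gamma_k=\infty$, we have $\lambda_{m-1}\to\infty$ as $m\to\infty$. In particular, $\varphi_k\le1$ for $n\le k<m$. We run the recursion with these step sizes and with $a_k=\varphi_k$, and check that it agrees with Algorithm \ref{alg}.

For $n<k<m$, the numbers $f_k=\lambda_k\varphi_k+\rho\lambda_{k-1}\varphi_{k-1}$ increase with $k$ and lie between $\lambda_k\varphi_k$ and $2\lambda_k\varphi_k$. Also, $\lambda_n\varphi_n\le f_n\le2\lambda_n\varphi_n+2\Lambda$. Hence $\sum_{k=n}^{m-1}f_k\le F$. By (\ref{scalar}), for $n\le k\le m$,
\[-F\le h_k\le(\alpha\beta)^{k-n}h_n,\qquad Y_n-F\le Y_k\le Y_n,\qquad v_k=(Y_k+\theta h_k)/\kappa\ge X_n+1.\]
Thus $\operatorname{sat}v_k=1$, as assumed. Furthermore, $h_n\ge0$ and $h_{n+1}\ge0$. Using $\alpha\beta\theta+\beta\kappa=\theta$, induction gives $h_k\ge-\theta f_k/\kappa$ for $n\le k<m$. Therefore
\begin{equation}\label{drift}
-\delta_{k+1}\ge f_k/\kappa\ge\lambda_k\varphi_k/\kappa\qquad(n\le k<m).
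\end{equation}
For $n\le k<m-1$, we get $\lambda_k\nm{\sA v_{k+1}-\sA v_k}=\sqrt2\rho\lambda_k\varphi_k\le\sigma|\delta_{k+1}|$. So Step 2 does produce the stated step sizes.

For large $m$, we have $1/\kappa\le|\delta_m|\le3$, while $\nm{\sA v_m-\sA v_{m-1}}=\sqrt2$. Hence the step size is reduced to $\lambda_m=\sigma|\delta_m|/\sqrt2\in[\rho,\Lambda]$. As $m\to\infty$, the numbers $v_m$, $h_m$, $Y_m$ and $X_{m+1}=v_n$ stay bounded, whereas $f_m\ge\lambda_{m-1}\to\infty$. Consequently, $\delta_{m+1}$ and $Y_{m+1}$ tend to $-\infty$. So does $h_{m+1}$ if $\theta>0$, and $h_{m+1}=0$ if $\theta=0$. Since $\lambda_m\nm{\sA v_{m+1}-\sA v_m}\le3\sqrt2\Lambda$, Step 2 gives $\lambda_{m+1}=(1+\gamma_m)\lambda_m$ for all $\varphi_{m+1}\in(0,1]$. Thus $m+1$ is a negative start if $m$ is large enough. By symmetry, the construction continues indefinitely, and $|v_k|\to\infty$.

Within a stage, the iterates are strictly monotone by (\ref{drift}), and
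\[|\varphi_{k+1}-\varphi_k|\le\max\big\{\kappa,\sigma/\min\{\lambda_1,\rho\}\big\}\,|v_{k+1}-v_k|.\]
Different stages occupy intervals at distance at least $1$ from each other and from $v_0$. The piecewise linear function $\varphi$ with $\varphi(v_k)=\varphi_k$ is therefore Lipschitz on $\RR$, with values in $(0,2]$.
\end{proof}

\subsection{Monotone problems and convex minimization}
Monotonicity does not allow the values of $\sA$ to be prescribed so freely. We use infinitely many orthogonal blocks instead. Each block is thrown once, and its operator value then becomes exactly constant, so that the step size can grow again.

Regard $E=L^2([0,1];\mathbb C)$ as a real Hilbert space. Let $\mathbf1$ be the constant function and let $(Jf)(t)=\mathrm it f(t)$. Then $J$ is skew, $\nm J=1$ and $\ip{e^{-tJ}\mathbf1}{\mathbf1}=(\sin t)/t$. For $\omega\ge0$ and $\eta>0$, define
\[\sK=\{(f,r)\in E\times\RR:\nm f\le r\},\qquad\sB(f,r)=(\omega Jf,2\eta).\]
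For $x\in\sK$ we have $\ip{\sB x}x=\ip{\sB0}x\ge\eta\nm x$. It follows that
\begin{equation}\label{sharp}
\nm t\ge\eta\ \text{ if }x\ne0,\ t\in(\sB+N_\sK)x;\qquad\sP_\sK(x'-\lambda\sB0)=0\ \text{ if }\nm{x'}\le\lambda\eta.
\end{equation}
For $d>0$ and $0\le t<d/\eta$, let $\zeta(t)=(d-\eta t)(e^{-\omega tJ}\mathbf1,1)$. Then
\[-\zeta'(t)=\sB\zeta(t)+\eta(e^{-\omega tJ}\mathbf1,-1)\in(\sB+N_\sK)\zeta(t).\]

\begin{lemma}\label{track}
Let $(x_k)$ be generated by Step 1 for $(\sB,\sK)$, with all starting points equal to $\zeta(0)$ and with positive step sizes such that $\lambda_k\omega\le\sigma$ for $k<n$. Put $T_n=\kappa^{-1}\sum_{k=1}^{n-1}\lambda_k$. If $\eta T_n<d$, then
\[\nm{x_n-\zeta(T_n)}\le C_1(\omega d+2\eta)\Big(\sum_{k=1}^{n-1}\lambda_k^2\Big)^{1/2},\qquad\text{where }C_1=C_1(\theta,\sigma).\]
\end{lemma}
\begin{proof}
Let $\sT=\sB+N_\sK$, $\hat x_1=\hat u_1=\zeta(0)$ and $\hat x_{k+1}=(I+\kappa^{-1}\lambda_k\sT)^{-1}\hat x_k$. By (\ref{ident}), this defines a trajectory with $\hat e_k=-\theta\hat h_k$ and $\hat g_k=-\kappa\hat\delta_k\in\lambda_{k-1}\sT\hat x_k$. Apply (\ref{en2}) to the difference of the two trajectories, with $j=1$ and unit weights. Using (\ref{filter}), we get
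\[\max\{\wn{\delta-\hat\delta},\nm{x_n-\hat x_n}\}\le2s\wn\delta+2\theta^2(1+\theta)\wn{\hat\delta}.\]
Since $2s<1$, it follows that $\nm{x_n-\hat x_n}\le C(\theta,\sigma)\wn{\hat\delta}$. Now apply both estimates of Lemma \ref{kob} with $t=\sB\zeta(0)$.
\end{proof}

\begin{theorem}\label{exM}
Let $0<s<\frac12$ and $\lambda_1>0$, and let $(\gamma_k)$ be nonincreasing with limit $0$.
\begin{enumerate}[(i)]
\item If $\limsup\Gamma_k/\sqrt k=\infty$, there is a solvable VIP in a separable Hilbert space, with $\sA$ monotone and $3$-Lipschitz, for which $\nm{v_k}\to\infty$ from some starting points $v_0=v_1=u_1\in\sC$.
\item If $\limsup\Gamma_k/k=\infty$, the operator can be chosen to be the gradient of a convex function.
\end{enumerate}
In both cases, $\sA$ is sequentially weakly continuous and nowhere zero, so the problem also belongs to (Q).
\end{theorem}
\begin{proof}
Put $\ell=\min\{\lambda_1,\sigma/3\}$, $C_2=51C_0(\theta,s)$, $\varsigma=1/(2\kappa(C_2+1))$ and $d_j=2^{-j}/(4\kappa)$.

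\emph{Part 1: the problem.} Let $\sH$ be the Hilbert sum of copies of $(E\times\RR)\times\RR$, indexed by $j\ge1$. Let $\sC$ consist of the points all of whose blocks $(x,y)$ lie in $\sK\times\RR$. On block $j$, define
\[
\sA_j(x,y)=(\sB_jx,0)+\psi_j(x,y)(\varsigma q_j,-1),\qquad\psi_j(x,y)=\max\{0,\varsigma(\ip{q_j}x-l_j)-y\}.
\]
Here $\sB_j$ has parameters $\omega_j\in[0,1]$ and $\eta_j\in(0,d_j]$, the vector $q_j\in E\times\{0\}$ has norm one, and $l_j\ge-d_j$. The second term is the gradient of the convex function $\psi_j^2/2$, and we call it the \emph{wall} of block $j$.

The operator $\sA=(\sA_j)$ is monotone and $3$-Lipschitz, and the point with blocks $(0,d_j)$ solves (\ref{vip}). The components $2\eta_j$ show that $\sA$ has no zero. Each $\sA_j$ is sequentially weakly continuous, and hence so is $\sA$. If all $\omega_j=0$, then $\sA$ is the gradient of a convex function.

We start block $j$ at $x=(d_j\mathbf1,d_j)$, $y=0$. The blocks interact only through the step sizes. By Lemma \ref{steps}, $\ell\le\lambda_k\le\lambda_1\Gamma_k$, and this remains true if some walls are omitted.

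\emph{Part 2: choice of the operators $\sB_j$.} We choose them together with integers $1=D_0<N_1<D_1<N_2<\cdots$, before choosing any wall. Suppose that $D_{j-1}$ is known, and drop the index $j$. Put $\xi=\ell/\Gamma_{D_{j-1}}$ and fix $\iota>0$ such that
\begin{equation}\label{iota}
18C_1\lambda_1\iota\le\tfrac1{16},\qquad540\lambda_1C_2\iota<\sigma d.
\end{equation}
For $N>D_{j-1}$, let
\[
M=\Big\lceil\sum_{k=1}^N\frac{\Gamma_k}{\Gamma_N}\Big\rceil,\qquad\Omega=\frac\iota{\Gamma_N\sqrt M},\qquad\eta=\frac d{18\lambda_1M\Gamma_N},\qquad\omega=\begin{cases}\Omega&\text{in case (i)},\\0&\text{in case (ii)}.\end{cases}
\]
We have $M\le N$, and $M\to\infty$ as $N\to\infty$ because $\gamma_k\to0$. As $(\gamma_k)$ is nonincreasing, $\Gamma_{N-i}\le(1+\gamma_N)^{-i}\Gamma_N$, and so $M\le2+1/\gamma_N$. For all large $N$, we therefore have
\begin{equation}\label{large}
M\ge4,\qquad\gamma_k\le2/M\ \ (k\ge N),\qquad2\eta\le\Omega d,\qquad\Omega\le1,\qquad\lambda_1\Gamma_{N+M+2}\Omega<\sigma/30.
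\end{equation}
Consider this block without its wall, with any step sizes $\lambda_k\le\lambda_1\Gamma_k$. Since $\Gamma_{N+M}\le8\Gamma_N$,
\[\sum_{k=1}^{N+M}\lambda_k\le9\lambda_1M\Gamma_N,\qquad\sum_{k=1}^{N+M}\lambda_k^2\le81\lambda_1^2M\Gamma_N^2.\]
For $k\le N+M$, this gives $\eta T_k\le d/2$. Lemma \ref{track} and (\ref{iota}) then give
\begin{equation}\label{close}
\nm{x_k-\zeta(T_k)}\le\Delta:=9C_1\lambda_1(\omega d+2\eta)\Gamma_N\sqrt M\le d/16,\qquad\nm{x_k}\le2d.
\end{equation}

We claim that $N$ can be chosen with the following property. Whenever also $\lambda_k\ge\xi\Gamma_N$ for $N\le k\le N+M$, there are a unit vector $q\in E\times\{0\}$ and an index $m\in(N,N+M]$ with
\begin{equation}\label{record}
\ip q{x_m}-\max_{k<m}\ip q{x_k}\ge\frac1{\varsigma\xi\Gamma_N}.
\end{equation}

In case (i), let $Q=\lceil8\kappa\sqrt M/(\iota\xi)\rceil$, which is at most $M$ for large $N$. Take $q=(e^{-\omega T_{N+Q}J}\mathbf1,0)$. For $k\le N$, we have $\omega(T_{N+Q}-T_k)\ge8$, and hence $\ip q{x_k}\le d/8+d/16$. On the other hand, $\ip q{x_{N+Q}}\ge d/2-d/16$. The running maximum of $\ip q{x_k}$ thus rises by at least $d/(4Q)$ in one of these $Q$ steps. Since $Q=O(\sqrt N)$, inequality (\ref{record}) holds if $\Gamma_N/\sqrt N$ is large enough.

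In case (ii), take $q=(-\mathbf1,0)$. Now $\ip q{\zeta(t)}=\eta t-d$ and $\Delta=C_1d/\sqrt M$. Between $N$ and $N+M$, the running maximum rises by at least
\[\eta M\xi\Gamma_N/\kappa-2\Delta\ge d\xi/(36\lambda_1\kappa)\]
for large $N$. Since $M\le N$, inequality (\ref{record}) holds if $\Gamma_N/N$ is large enough. This proves the claim.

Fix such an $N=N_j$. Choose integers $\bar k\ge N+M+2$ and $R\ge1$ such that
\[\ell\Omega\Gamma_{\bar k}/\Gamma_{N+M+2}\ge\sigma/30,\qquad\beta^RC_2\le\ell\eta,\qquad2\cdot4^{-R}\le d,\]
and put $D_j=\bar k+M+R$.

\emph{Part 3: placing the walls.} Say that block $i$ is \emph{frozen} if, however the step sizes are continued from index $D_i$ on with values at least $\ell$, its iterates satisfy
\[x_k=0,\qquad\psi_i(x_k,y_k)=0,\qquad y_k\ge\frac1{2\kappa},\qquad|y_{k+1}-y_k|\le d_i\qquad(k\ge D_i).\]
Suppose that the walls of the blocks $i<j$ have been chosen so that these blocks are frozen when Algorithm \ref{alg} is run with all other walls omitted. Frozen blocks contribute nothing to $\sA v_{k+1}-\sA v_k$ for $k\ge D_{j-1}$. By (\ref{large}), each block $i\ge j$ has $\lambda_k\omega_i\le\sigma$ up to the index $N_i+M_i$, which exceeds $D_j$ if $i>j$. Hence no reduction occurs after $D_{j-1}$ up to $N+M$, and $\lambda_k\ge\xi\Gamma_N$ for $N\le k\le N+M$.

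Take $q$ and $m$ from (\ref{record}), and add the wall of block $j$ with
\[l=\ip q{x_m}-\frac1{\varsigma\lambda_{m-1}}\ge\max_{k<m}\ip q{x_k}\ge-d.\]
Write $\psi^k=\psi_j(x_k,y_k)$. Then $\psi^k=0$ for $k<m$ and $\psi^m=1/\lambda_{m-1}$. The iterates up to $m$ and the step sizes up to $m-1$ are unchanged, so the earlier blocks stay frozen. By (\ref{close}), $\nm{v_m-v_{m-1}}\le\sum_i4d_i=1/\kappa$, whereas $\nm{\sA v_m-\sA v_{m-1}}\ge\psi^m$. The step size is therefore reduced at $m$, and $\mu:=\lambda_m\psi^m\le\sigma/\kappa\le1/(2\kappa)$.

\emph{Part 4: block $j$ becomes frozen.} Let $k>m$, and suppose that $\psi^i=0$ for $m<i<k$. Up to index $k$, the coordinate $y$ obeys (\ref{scalar}) with $f_m=-(1+\mu)$, $f_{m+1}=\mu$ and all other $f_i=0$. Thus
\[
y_k=(1+\mu)I_{k-m-1}-\mu I_{k-m-2},\qquad I_{-1}=0,\quad I_i=\frac{1+\theta\beta(\alpha\beta)^i}\kappa\in\Big[\frac1\kappa,1\Big]\quad(i\ge0).
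\]
In particular, $y_k\ge1/(2\kappa)$. By the choice of $\varsigma$, we get $\psi^k=0$ provided that $\nm{x_k}\le C_2$.

The wall perturbs the arguments of the projections defining $x_{m+1}$ and $x_{m+2}$ by vectors of norm at most $2$. By (\ref{sharp}), $\nm{\sP_\sK(x'-\lambda\sB0)}\le\nm{x'}$. Hence $\nm{x_{k+1}}\le3\max_{i\le k}\nm{x_i}+2$ for $k=m,m+1$, and $\nm{x_k}\le17\le C_2$ for $k\le m+2$. From index $m+2$ on, while the wall is inactive, $(x_k)$ follows Step 1 for $(\sB,\sK)$. In the rest of this part, $h_k,e_k,g_k,z_k$ refer to that trajectory. Induction with (\ref{en3}) shows that, as long as $\lambda_i\Omega\le\sigma$ for all $i<k$,
\begin{equation}\label{after}
\nm{x_k}\le C_2,\qquad\psi^k=0,\qquad\sum_{i=m+3}^kz_i^2\le C_2^2,
\end{equation}
and no reduction occurs at the indices $m+2,\dots,k$.

By (\ref{large}), $\lambda_k\Omega<\sigma/30$ up to $k=N+M+2$. After that, the step size grows by factors of at most $1+2/M$, and $(1+2/M)^{M+1}<30$. By the choice of $\bar k$, the first index $k_1$ with $\lambda_{k_1}\Omega\ge\sigma/30$ satisfies $m+2<k_1\le\bar k$, and
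\[\sigma/30\le\lambda_k\Omega\le\sigma\qquad(k_1\le k\le k_1+M).\]
By (\ref{after}) and (\ref{iota}), some $n\in(k_1,k_1+M]$ has
\[z_n\le\frac{C_2}{\sqrt M}<\frac{\sigma\eta}{30\Omega}\le\lambda_{n-1}\eta\le\lambda_n\eta.\]
Since $\nm{g_n}\le z_n$, the first part of (\ref{sharp}) gives $x_n=0$. The second part gives
\[x_{n+1}=\sP_\sK(-\beta h_n-e_n-\lambda_n\sB0)=0.\]
While $x_k$ stays at $0$, we have $\psi^k=0$, $e_{k+1}=0$ and $h_{k+1}=\beta h_k$, and no block causes a reduction up to $D_j$. So (\ref{sharp}) gives $x_k=0$ for $n\le k\le D_j$. Moreover, $\nm{h_{D_j}}\le\beta^RC_2\le\ell\eta$, and therefore $x_k=0$ persists for all later step sizes not smaller than $\ell$. The formula for $y_k$ then holds for all $k>m$. As $\alpha\beta\le\frac14$, it gives $|y_{k+1}-y_k|\le2\cdot4^{-R}\le d$ for $k\ge D_j$. Thus block $j$ is frozen, and the induction is complete.

Adding the later walls does not change the run up to $D_j$. In the run with all walls present, every block is therefore frozen, and $\nm{v_k}^2\ge j/(4\kappa^2)$ for $k\ge D_j$.
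\end{proof}

The experiments in \cite{KSV} use $\gamma_k=c/(k+1)^p$ with $c=100$ and $p=1.1$. For this family, our results read as follows.

\begin{corollary}
Let $0<s<\frac12$ and $\gamma_k=c/(k+1)^p$ with $c,p>0$. Consider Lipschitz problems with $\SM\ne\emptyset$.
\begin{enumerate}[(i)]
\item Weak convergence is guaranteed on class (Q) exactly when $p>1$.
\item If $p<1$, the iterates can diverge even on class (G).
\item For $p=1$, let $c_{\mathrm M}(\theta,\sigma)$ and $c_{\mathrm G}(\theta,\sigma)$ be the suprema of the values of $c$ that guarantee weak convergence on (M) and on (G), for every initialization. Then $0<c_{\mathrm M}\le\frac12$ and $0<c_{\mathrm G}\le1$. For every $\theta\ge0$,
\[\lim_{\sigma\to0}c_{\mathrm M}(\theta,\sigma)=\tfrac12,\qquad\lim_{\sigma\to0}c_{\mathrm G}(\theta,\sigma)=1.\]
\end{enumerate}
\end{corollary}
\begin{proof}
If $p=1$, then $\Gamma_k/k^c$ has a positive limit. If $p<1$, then $\Gamma_k/k\to\infty$. Apply Theorems \ref{thmQ}, \ref{thmM} and \ref{exM}.
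\end{proof}

\section{Conclusion}\label{sec5}
The summability assumption of \cite{KSV} is exactly what the step size rule of Algorithm \ref{alg} needs on the quasimonotone class (Q). Monotonicity allows polynomial growth of the step sizes. Over the parameter range considered, the supremum of the safe exponents is $1/2$ for monotone problems and $1$ for convex minimization, whatever the momentum parameter. We have not determined $c_{\mathrm M}$ and $c_{\mathrm G}$ for a fixed $\sigma$. Since Theorem \ref{exM} uses infinitely many dimensions, it also remains open whether monotone problems in finite dimensions tolerate faster growth.

\end{document}
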